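# Sharp Variance Decay Conditions for Gaussian Process Regression with Closed-Loop Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety certificates in learning-based control bound the error of a Gaussian process model by a multiple of its posterior standard deviation. This multiple grows with the number $N$ of samples, so the standard deviation has to decay fast enough. Lederer, Umlauft and Hirche showed that a decay $(\log N)^{-a}$ with $a>1/2$ suffices for samples of the prior, whereas RKHS bounds for the squared exponential kernel need $a>(d+1)/2$. Their argument does not cover inputs generated by the unknown system itself. We determine the exact exponents for such inputs and this kernel. The critical exponent is $(d-1)/2$ if the inputs may depend on the unknown function, and $d/2$ if they may also depend on past noise. The value $d/2$ is also exact for functions in the RKHS, which improves the known condition. Below these thresholds the regression error can diverge, and above them we obtain its exact polylogarithmic rate. Finally, we derive the consequences for tracking control.

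## 1 Introduction

A controller built on a learned model can be certified only if the model error is known. For Gaussian process (GP) models, the error is usually expressed through the posterior standard deviation $\sigma_N$, which can be monitored while data are collected. This raises the question of how fast $\sigma_N$ must decay before the error is guaranteed to vanish.

Lederer, Umlauft and Hirche [1, Theorem 3.3] gave an answer for functions $f$ drawn from the prior. If $\sigma_N=\mathcal O((\log N)^{-1/2-\varepsilon})$ throughout the domain, the uniform error is $\mathcal O((\log N)^{-\varepsilon})$. They compared this with bounds for functions in the reproducing kernel Hilbert space (RKHS), where the squared exponential kernel requires the exponent $(d+1)/2$ in place of $1/2$.

Their proof uses that the GP posterior is the conditional law of $f$ given the data. This holds if the inputs are fixed or computed from earlier labels. In control, however, the inputs are states of the system being identified. They depend on $f$ directly, and under on-line learning they also depend on earlier noise.

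Our main contribution is the exact form of the theorem for such inputs and the squared exponential kernel. Under the condition $\sup_{\mathbf x}\sigma_N(\mathbf x)=\mathcal O((\log N)^{-a})$, the worst-case uniform error is $(\log N)^{a^*-a+o(1)}$, with $a^*$ as follows.

| Unknown function | Inputs may depend on | Exponent from known bounds | Exact exponent $a^*$ |
|---|---|---|---|
| prior sample, $d\ge2$ | $f$ | $d/2$ | $(d-1)/2$ |
| prior sample | $f$ and past noise | $(d+1)/2$ | $d/2$ |
| fixed element of the RKHS | past labels | $(d+1)/2$ | $d/2$ |

In the first row, the exponent and the rate of [1] are thus exactly right for $d=2$, the dimension of the control system analyzed there. For $d\ge3$, the hypothesis of [1] can hold while the error diverges. In the other two rows this already happens for $d=2$.

The upper bounds rest on a geometric fact. If the posterior variance is not very small everywhere, the data concentrate near a hypersurface, and their information gain is essentially that of a problem in $d-1$ dimensions.

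Section 2 gives the setting and discusses earlier work. Section 3 presents the results on regression, and Section 4 applies them to tracking control. All proofs are in the appendices.

## 2 Background

### 2.1 Gaussian Process Regression with Dependent Inputs

Let $\mathbb X\subset\mathbb R^d$ be a compact box with nonempty interior, centered at the origin, and let
$$k(\mathbf x,\mathbf x')=\exp(-|\mathbf x-\mathbf x'|^2/2).$$
Other lengthscales and signal variances reduce to this case by rescaling. We write $k_{\mathbf x}=k(\cdot,\mathbf x)$, and $\|\cdot\|_\infty$ is the supremum norm on $\mathbb X$. The RKHS $\mathcal H$ has the orthonormal basis [2]
$$\phi_\alpha(\mathbf x)=\mathbf x^\alpha e^{-\mathbf x\cdot\mathbf x/2}/\sqrt{\alpha!},\qquad\alpha\in\mathbb N_0^d .$$
A *prior sample* is $f=\sum_\alpha\xi_\alpha\phi_\alpha$ with independent standard normal $\xi_\alpha$.

We observe $y_i=f(\mathbf x_i)+\epsilon_i$ at inputs $\mathbf x_i\in\mathbb X$, which may repeat. The $\epsilon_i$ are i.i.d. $\mathcal N(0,\varsigma^2)$ with $\varsigma>0$, and independent of $f$. With the operator
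$$A_N=I+\varsigma^{-2}\sum_{i=1}^Nk_{\mathbf x_i}\otimes k_{\mathbf x_i}$$
on $\mathcal H$, the usual posterior mean and variance are
$$\nu_N=\varsigma^{-2}A_N^{-1}\sum_{i=1}^Ny_ik_{\mathbf x_i},\qquad\sigma_N^2(\mathbf x)=\langle k_{\mathbf x},A_N^{-1}k_{\mathbf x}\rangle .$$
We split $\nu_N=S_Nf+\zeta_N$, where $S_Nf$ is computed from the values $f(\mathbf x_i)$ and $\zeta_N$ from the $\epsilon_i$. The information gain of the inputs is $\frac12\log\det A_N$. For $N\ge16$ we put
$$\bar\sigma_N=\max_{\mathbb X}\sigma_N,\qquad\kappa_N=\log\frac{\log N}{\bar\sigma_N}\ge1 .$$

**Definition 2.1.** A stream of inputs is *adaptive* if each $\mathbf x_i$ is a measurable function of $f$, of $\epsilon_1,\dots,\epsilon_{i-1}$ and of an independent random seed. It is *noise-independent* if it is a function of $f$ and the seed alone.

States recorded under a controller that ignores the labels form a noise-independent stream. States recorded during on-line learning form an adaptive stream.

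Constants $c,C>0$ may change from line to line and depend only on $d$, $\mathbb X$ and $\varsigma$, unless stated otherwise. Constants $C_f$ also depend on $f$.

### 2.2 Related Work

When the GP posterior is the true conditional law, the analysis of [1] has been sharpened considerably. Zheng [3] shows that, for our kernel, the expected supremum of the normalized posterior error has worst-case order $\sqrt{\log\log N}$. The martingale results of Bect, Bachoc and Ginsbourger [4] imply that $\bar\sigma_N\to0$ already gives consistency in this setting. Neither result applies to inputs that depend on $f$ directly.

For $f\in\mathcal H$ and adaptive inputs, the standard bounds [5, 6, 7] multiply $\sigma_N$ by the square root of the information gain. Its maximum over $N$ inputs is $(\log N)^{d+1+o(1)}$ for our kernel [8, 9], which leads to the exponent $(d+1)/2$. Lower bounds of Lattimore [10] and of Hu and Simchi-Levi [11] show that this multiplier cannot be reduced for general kernels. Prior samples can be treated by truncating their series at degree $\log N$, which produces an RKHS norm of order $(\log N)^{d/2}$. This gives the remaining entries in the third column of the table.

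The closest predecessor of our result is finite-dimensional. Lai and Wei [12] proved that least squares with adaptive regressors is consistent if the extreme eigenvalues of the design matrix satisfy $\log\lambda_{\max}/\lambda_{\min}\to0$. They also showed by an example that this is sharp. The direct kernel analogue of their condition is $\bar\sigma_N^2\log\det A_N\to0$. We show that the two factors in this product constrain each other, and that the resulting exponent is attained.

Several ideas in the proofs are borrowed. The adaptive lower bound runs a version of the feedback in the example of [12] at many sites. Local Weierstrass division on polydiscs found by a volume argument follows Binyamini and Novikov [13]. Entropy bounds for normalized polynomial images are used in [3] with the test point as parameter, whereas we let the whole design vary.

## 3 Sharp Uniform Error Bounds

We first show that data sets with large posterior variance can be compressed. This yields the error bounds of Section 3.2, which Section 3.3 shows to be sharp.

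### 3.1 Exploiting Large Posterior Variance

The following theorem is deterministic and makes no assumption on the inputs.

**Theorem 3.1.** *For every $N\ge16$ and all inputs in $\mathbb X$, there are*
$$n\le C\kappa_N^C(\log N)^{d-1}$$
*points $\mathbf x_1',\dots,\mathbf x_n'$ among the inputs and weights $w_j\ge0$ with sum $N$, such that $A'=I+\varsigma^{-2}\sum_jw_j\,k_{\mathbf x_j'}\otimes k_{\mathbf x_j'}$ satisfies*
$$\|A_N-A'\|_{\rm tr}\le(\log N)^{-d}$$
*in trace norm. Consequently,*
$$\operatorname{tr}(I-A_N^{-1})\le C\kappa_N^C(\log N)^{d-1},\qquad\log\det A_N\le C\kappa_N^C(\log N)^d. \tag{1}$$

If $\bar\sigma_N$ is a negative power of $\log N$, then $\kappa_N$ has order $\log\log N$. The information gain then falls short of its maximum by almost a full factor $\log N$.

The reason is that there is an analytic function $g$ with $\max g=\bar\sigma_N$ and $\sum_ig(\mathbf x_i)^2\le\varsigma^2$. The data can resolve fine detail only near the zero set of $g$, which has dimension at most $d-1$.

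### 3.2 Error Bounds for Dependent Inputs

For $f\in\mathcal H$, the classical bound $|f-S_Nf|\le\|f\|_{\mathcal H}\,\sigma_N$ holds for all inputs. Part (i) below is a substitute for prior samples, which almost surely lie outside $\mathcal H$. Parts (ii) and (iii) treat the noise.

**Theorem 3.2.**

*(i) For almost every prior sample $f$ there is a constant $C_f$ such that, simultaneously for all $N\ge16$, all choices of inputs and all $\mathbf x\in\mathbb X$,*
$$|f(\mathbf x)-S_Nf(\mathbf x)|\le C_f\,\kappa_N^C(\log N)^{(d-1)/2}\,\sigma_N(\mathbf x).$$

*(ii) For an adaptive stream and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\zeta_N(\mathbf x)|\le\sigma_N(\mathbf x)\sqrt{C\kappa_N^C(\log N)^d+2\log(1/\delta)}\qquad\forall N\ge16,\ \mathbf x\in\mathbb X.$$

*(iii) For a noise-independent stream and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\zeta_N(\mathbf x)|\le\sigma_N(\mathbf x)\sqrt{C\kappa_N^C(\log N)^{d-1}+8\log(N/\delta)}\qquad\forall N\ge16,\ \mathbf x\in\mathbb X.$$

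Part (i) needs a union bound over all designs. Theorem 3.1 describes a design by roughly $(\log N)^{d-1}$ real parameters. Placing these on a grid would cost another factor $\log N$, so we count sign patterns of polynomials instead.

### 3.3 Exact Asymptotic Behavior

The next theorem is our main result.

**Theorem 3.3.** *Let $a\ge0$ and consider one of the following settings.*

- *(A) $d\ge2$, $f$ is a prior sample, streams are noise-independent, and $a^*=(d-1)/2$.*
- *(B) $d\ge1$, $f$ is a prior sample or any fixed element of $\mathcal H$, streams are adaptive, and $a^*=d/2$.*

*For every stream, almost surely on the event $\bar\sigma_N=\mathcal O((\log N)^{-a})$,*
$$\limsup_{N\to\infty}\frac{\log\|f-\nu_N\|_\infty}{\log\log N}\le a^*-a. \tag{2}$$
*Conversely, there is a stream that is dense in $\mathbb X$, satisfies $\bar\sigma_N=\mathcal O((\log N)^{-a})$, and attains equality in (2) almost surely.*

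The variance condition therefore guarantees uniform consistency if $a>a^*$. If $a<a^*$, it does not even keep the posterior mean bounded. In setting (B) this is so already for $f=0$, where the constructed stream uses nothing but past labels.

Both constructions place most inputs near a hypersurface, as Theorem 3.1 says they must. In (A), the hypersurface is the set where $f$ agrees with a function of small RKHS norm whose slope is wrong. In (B), the inputs move across a hyperplane in response to the noise, at about $(\log N)^{d-1}$ sites and on about $\log N$ scales.

## 4 Consequences for Safe Tracking Control

We consider the system of [1],
$$\dot x_1=x_2,\qquad\dot x_2=f(\mathbf x)+u,$$
where $d=2$ and $f$ is a prior sample. For a twice continuously differentiable reference $x_{\rm ref}$, put $\mathbf e=\mathbf x-(x_{\rm ref},\dot x_{\rm ref})$ and $r=\lambda e_1+e_2$. The feedback linearizing controller with fixed gains $k_c,\lambda>0$ is
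$$u=-\nu_N(\mathbf x)+\ddot x_{\rm ref}-k_cr-\lambda e_2 .$$
Let $E_N$ be the supremum of $|\mathbf e(t)|$ over all references and times $t$ such that $\mathbf e(0)=0$ and the state stays in $\mathbb X$ on $[0,t]$.

**Theorem 4.1.** *Let $a^*=1/2$ for noise-independent streams and $a^*=1$ for adaptive streams. Consider streams with $\bar\sigma_N=\mathcal O((\log N)^{-a})$.*

*(i) If $a>a^*$, then $E_N\le(\log N)^{a^*-a+o(1)}$ almost surely.*

*(ii) If $0\le a<a^*$, there are such a stream and a $c>0$ for which almost surely $E_N\ge c(\log\log N)^{-2}$ for infinitely many $N$.*

For this system, the decay condition of [1] thus remains sufficient when the data are recorded under any controller that ignores the labels. To guarantee a tracking error of order $(\log N)^{-\varepsilon}$ for every adaptive stream, the exponent has to be doubled.

## 5 Conclusion

We have determined how fast the posterior standard deviation of a squared exponential GP must decay when the inputs depend on the function being learned. The critical exponent is $(d-1)/2$ without feedback from the noise and $d/2$ with it. Both values are below those obtained from known bounds, and neither can be lowered.

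The results are asymptotic and exact in the power of $\log N$. We have not optimized the powers of $\log\log N$, so the case $a=a^*$ remains open. The lower bounds use worst-case streams, and we do not claim that any particular learning controller produces them.

## A Auxiliary Results

Throughout the appendices, $L=\log N$ and
$$\|g\|_N^2=\langle g,A_Ng\rangle=\|g\|_{\mathcal H}^2+\varsigma^{-2}\sum_ig(\mathbf x_i)^2.$$
The definitions and $I\preceq A_N\preceq(1+N/\varsigma^2)I$ give
$$\sigma_N(\mathbf x)=\max_{\|g\|_N\le1}g(\mathbf x),\qquad cN^{-1/2}\le\sigma_N(\mathbf x)\le1,\qquad\|A_N^{-1}k_{\mathbf x}\|_{\mathcal H}\le\sigma_N(\mathbf x). \tag{3}$$
For $g\in\mathcal H$ and bounded $F$, they also give
$$g-S_Ng=A_N^{-1}g,\qquad\|S_NF\|_N\le\sqrt N\,\|F\|_\infty/\varsigma, \tag{4}$$
$$\varsigma^2\langle\nu_N,g\rangle=\sum_ig(\mathbf x_i)\big(y_i-\nu_N(\mathbf x_i)\big). \tag{5}$$
The function $S_Nf$ minimizes $J(g)=\|g\|_{\mathcal H}^2+\varsigma^{-2}\sum_i(g-f)(\mathbf x_i)^2$. Hence
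$$\|g-S_Nf\|_N^2=J(g)-J(S_Nf)\le J(g). \tag{6}$$

Put $D=1+\max_{\mathbb X}|\mathbf x|$. Let $\Omega\subset\mathbb C^d$ be the open ball of radius $100D$ around $0$, and let $\|\cdot\|_\Omega$ be the supremum norm on it. Elements of $\mathcal H$ are entire. Every orthonormal system $(g_j)$ in $\mathcal H$ satisfies
$$\sum_j|g_j(\mathbf z)|^2\le\sum_\alpha|\phi_\alpha(\mathbf z)|^2\le C\qquad(\mathbf z\in\Omega). \tag{7}$$

Let $P_m$ be the projection onto the span of the $\phi_\alpha$ with $|\alpha|\le m$, and let $M_m\le(m+1)^d$ be its rank. For a prior sample put $f_m=\sum_{|\alpha|\le m}\xi_\alpha\phi_\alpha$. We have $\|\phi_\alpha\|_\Omega\le C^{|\alpha|+1}/\sqrt{|\alpha|!}$, and almost surely $|\xi_\alpha|\le C_f\sqrt{\log(2+|\alpha|)}$. Together with the law of large numbers, this gives, for all $m\ge1$ and $\mathbf x\in\mathbb X$,
$$\|f_m\|_{\mathcal H}^2\le C_fM_m,\qquad\|f-f_m\|_\Omega\le C_fm^{-m/3},\qquad\|k_{\mathbf x}-P_mk_{\mathbf x}\|_{\mathcal H}\le Cm^{-m/3}. \tag{8}$$

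**Lemma A.1.** *For bounded holomorphic $F$ on $\Omega$ and $T\ge3$,*
$$\|\nabla F\|_\infty\le C(\log T)^2\big(\|F\|_\infty+\|F\|_\Omega/T\big).$$

*Proof.* By Cauchy's estimates, the Taylor polynomial of degree $\lceil\log T\rceil$ at $0$ approximates $F$ and $\nabla F$ on $\mathbb X$ within $C\|F\|_\Omega/T$. Apply Markov's inequality for polynomial derivatives on the segments of $\mathbb X$ parallel to the axes. ∎

The *grid sequence* lists the points of $2^{-j}\mathbb Z^d\cap\mathbb X$ for $j=1,2,\dots$ in turn.

**Lemma A.2.** *If the inputs include the first $B\ge3$ terms of the grid sequence, then $\bar\sigma_N\le C(\log B)^d/\sqrt B$.*

*Proof.* We may assume that $B$ is large. Let $\|g\|_N\le1$, and suppose that $s=\|g\|_\infty\ge1/B$. Lemma A.1 with $T=B$ gives $\|\nabla g\|_\infty\le C(\log B)^2s$. Hence $|g|\ge s/2$ on a cube in $\mathbb X$ of side $c(\log B)^{-2}$.

The inputs include a full grid of mesh at most $CB^{-1/d}$, so this cube contains at least $cB(\log B)^{-2d}$ of them. Since $\sum_ig(\mathbf x_i)^2\le\varsigma^2$, the claim follows from (3). ∎

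## B Proof of Theorem 3.1

In the next two lemmas, $G$ is holomorphic on $\Omega$ with $|G|\le1$, and $|G(\mathbf x_0)|\ge e^{-\kappa}$ for some $\mathbf x_0\in\mathbb X$ and $\kappa\ge1$.

**Lemma B.1.** *Let $\rho=c/\kappa$ with $c$ sufficiently small. For each $\mathbf y\in\mathbb X$ there is $\mathbf v\in\mathbb C^d$ with $1\le|\mathbf v|\le2$ such that*
$$|G(\mathbf y+t\mathbf v+\mathbf w)|\ge\exp(-C\kappa^{2d+1})$$
*for all $t\in\mathbb C$ and $\mathbf w\in\mathbb C^d$ with $\big||t|-1\big|\le\rho$ and $|\mathbf w|\le\rho$.*

*Proof.* The function $\Phi=-\log|G|$ is nonnegative and superharmonic. The mean value inequality at $\mathbf x_0$ gives
$$\int_{|\mathbf z|<49D}\Phi\le C\kappa. \tag{9}$$
Testing against a fixed cutoff function shows that the measure $\Delta\log|G|$ has mass at most $C\kappa$ in $\{|\mathbf z|<20D\}$.

Let $Z$ be the zero set of $G$. By the Poincaré–Lelong formula and Lelong's lower bound for the area of an analytic set [14], every ball of radius $\rho$ centered on $Z$ carries mass at least $c\rho^{2d-2}$. So a maximal $2\rho$-separated subset of $Z\cap\{|\mathbf z-\mathbf y|\le3\}$ has at most $C\kappa\rho^{2-2d}$ points. The points of $\{|\mathbf z-\mathbf y|\le2\}$ within distance $16\rho$ of $Z$ therefore have volume at most $C\kappa\rho^2$.

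Call $\mathbf v$ in the shell $1\le|\mathbf v|\le2$ bad if the circle $\vartheta\mapsto\mathbf y+e^{i\vartheta}\mathbf v$ comes within $8\rho$ of $Z$. In that case an arc of angle $8\rho$ stays within $16\rho$ of $Z$. By Fubini's theorem and rotation invariance, the bad $\mathbf v$ have volume at most $C\kappa\rho$. For small $c$, some $\mathbf v$ is not bad.

For this $\mathbf v$, each point in the statement has distance at least $5\rho$ from $Z$. Thus $\Phi$ is harmonic on the ball of radius $\rho$ around that point. By (9), its value there is at most $C\kappa\rho^{-2d}$. ∎

**Lemma B.2.** *For $\eta,\theta\in(0,1)$ there is a linear map $\Pi$ from bounded holomorphic functions on $\Omega$ to complex functions on $\mathbb X$ such that*
$$\operatorname{rank}\Pi\le C\kappa^C\big(\log^{d-1}(e/\eta)+\log^d(e/\theta)\big),\qquad|F-\Pi F|\le(\eta+\theta|G|)\,\|F\|_\Omega\ \text{ on }\mathbb X .$$

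*Proof.* Partition $\mathbb X$ into at most $C\kappa^d$ pieces, each within distance $\rho/2$ of some $\mathbf y\in\mathbb X$. It suffices to define $\Pi$ on one piece. Take $\mathbf v$ from Lemma B.1, and use coordinates $\mathbf z=\mathbf y+t\mathbf v+\mathbf w$ with $\mathbf w$ in the Hermitian orthogonal complement of $\mathbf v$. The set $U=\{|t|<1,\ |\mathbf w|<\rho\}$ contains the open ball of radius $\rho$ around $\mathbf y$.

For $|\mathbf w|<\rho$, the function $t\mapsto G(t,\mathbf w)$ has a constant number $p$ of zeros $t_j(\mathbf w)$ in the unit disc, all of modulus below $1-\rho$. Jensen's formula centered at $t=1$, with radii $2$ and $4$, gives $p\le C\kappa^{2d+1}$.

The Weierstrass polynomial $W(t,\mathbf w)=\prod_j(t-t_j(\mathbf w))$ is holomorphic, and $G/W$ is holomorphic without zeros on $U$. Also $|W|\ge\rho^p$ for $|t|=1$. Weierstrass division gives $F=qG+r$ with $q$ holomorphic and
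$$r(t,\mathbf w)=\frac1{2\pi i}\oint_{|s|=1}\frac{F(s,\mathbf w)}{W(s,\mathbf w)}\,\frac{W(s,\mathbf w)-W(t,\mathbf w)}{s-t}\,ds .$$
The remainder $r$ is a polynomial in $t$ of degree less than $p$. For $|t|\le1$ it satisfies $|r|\le p(2/\rho)^p\|F\|_\Omega$. Lemma B.1 bounds $q=(F-r)/G$ on $|t|=1$, and the maximum principle extends this bound to the disc. Hence
$$|q|,\ |r|\le\exp(C\kappa^C)\,\|F\|_\Omega\qquad\text{on }U.$$

Let $\tilde r$ be the Taylor polynomial of $r$ in $\mathbf w$ of degree $m$, and let $\tilde q$ be the Taylor polynomial of $q$ at $\mathbf y$ of degree $m'$. Within distance $\rho/2$ of $\mathbf y$, Cauchy's estimates give
$$|r-\tilde r|\le2^{-m}\sup_U|r|,\qquad|q-\tilde q|\le2^{-m'}\sup_U|q|.$$
Set $\Pi F=\tilde qG+\tilde r$. This map is linear and has rank at most $p(m+1)^{d-1}+(m'+1)^d$. The required accuracy is reached with $m\le C(\kappa^C+\log(1/\eta))$ and $m'\le C(\kappa^C+\log(1/\theta))$. ∎

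*Proof of Theorem 3.1.* By (3), there are $\mathbf x_0\in\mathbb X$ and $g$ with $\|g\|_N=1$ and $g(\mathbf x_0)=\bar\sigma_N$. By (7), $G=g^2/C$ satisfies the hypotheses above with $\kappa\le C\kappa_N$. Moreover, $G\ge0$ on $\mathbb X$. With $\mu=\sum_i\delta_{\mathbf x_i}$ we have $\int G\,d\mu\le\varsigma^2$.

Apply Lemma B.2 with $\theta=cL^{-d}$ and $\eta=\theta/N$. Since $\log L\le\kappa_N$, the rank of $\Pi$ is at most $C\kappa_N^CL^{d-1}$.

By Carathéodory's theorem, there is a positive measure $\mu'=\sum_jw_j\delta_{\mathbf x_j'}$ of mass $N$, supported on at most $2\operatorname{rank}\Pi+2$ inputs, that agrees with $\mu$ on $G$ and on the range of $\Pi$. Therefore
$$\Big|\int F\,d(\mu-\mu')\Big|\le2(N\eta+\theta\varsigma^2)\|F\|_\Omega\le C\theta\|F\|_\Omega .$$

Let $g_j$ be orthonormal eigenvectors for the nonzero eigenvalues of the finite-rank operator $A_N-A'$, and let $s_j$ be the signs of these eigenvalues. For $F=\sum_js_jg_j^2$ we have
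$$\|A_N-A'\|_{\rm tr}=\varsigma^{-2}\int F\,d(\mu-\mu'),$$
and $\|F\|_\Omega\le C$ by (7). This proves the trace norm bound when $c$ is small.

The operator $A'-I$ has rank at most $n$ and norm at most $N/\varsigma^2$. The resolvent identity gives $\operatorname{tr}(I-A_N^{-1})\le n+1$. Concavity of $\log\det$ gives
$$\log\det A_N\le\log\det A'+\operatorname{tr}\big(A'^{-1}(A_N-A')\big)\le n\log(1+N/\varsigma^2)+1 .$$
This proves (1). ∎

## C Proof of Theorem 3.2

Put $\varphi(\mathbf x)=(\mathbf x^\alpha/\sqrt{\alpha!})_{|\alpha|\le m}$. We identify $P_m\mathcal H$ with $\mathbb R^{M_m}$, so that $P_mk_{\mathbf x}=e^{-|\mathbf x|^2/2}\varphi(\mathbf x)$. Let $\Psi_{m,n}$ be the set of vectors
$$\psi=\operatorname{adj}\Big(I+\sum_{j=1}^nb_j\varphi(\mathbf z_j)\varphi(\mathbf z_j)^{\mathsf T}\Big)\varphi(\mathbf x),\qquad b_j\in\mathbb R,\quad\mathbf z_j,\mathbf x\in\mathbb R^d,$$
where $\operatorname{adj}$ denotes the adjugate matrix.

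**Lemma C.1.** *For almost every prior sample,*
$$|\langle f_m,\psi\rangle|\le C_f\sqrt{n\log m}\;|\psi|\qquad\text{for all }m\ge2,\ n\ge1,\ \psi\in\Psi_{m,n}.$$

*Proof.* We use Warren's theorem, in the form that allows zero signs [15, 16]. It states that $s$ real polynomials of degree at most $q$ in $p$ variables realize at most $(Csq)^p$ sign patterns in $\{-1,0,1\}^s$.

Write $M=M_m$. The coordinates of $\psi$ are polynomials of degree at most $(2m+1)M$ in $n(d+1)+d$ variables. Apply the theorem to
$$\psi_i\quad\text{and}\quad M^2\psi_i^2-l^2|\psi|^2,\qquad1\le i,l\le M.$$
These polynomials realize at most $m^{Cn}$ patterns. A pattern determines each coordinate of $\psi/|\psi|$ to within $1/M$. So the normalized nonzero vectors of $\Psi_{m,n}$ have an $M^{-1/2}$-net of at most $m^{Cn}$ unit vectors.

The coordinates of $f_m$ are independent standard normal. For a large constant $C'$, the probability that $|\langle f_m,\cdot\rangle|$ exceeds $C'\sqrt{n\log m}$ somewhere on the net is thus at most $m^{-3n}$. This is summable over $m$ and $n$, so the Borel–Cantelli lemma applies. Passing from the net to all vectors costs $\|f_m\|_{\mathcal H}M^{-1/2}\le C_f$. ∎

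*Proof of Theorem 3.2.* (i) Fix a sample for which (8) and Lemma C.1 hold. The rest of the argument is deterministic. Let $m=\lceil L\rceil$, so that $m^{-m/3}\le CN^{-2}$. By (3), (4) and (8),
$$|f(\mathbf x)-S_Nf(\mathbf x)|\le|\langle f_m,A_N^{-1}k_{\mathbf x}\rangle|+C_f\sigma_N(\mathbf x).$$

Take $A'$ from Theorem 3.1, and obtain $\tilde A\succeq I$ from it by replacing each $k_{\mathbf x_j'}$ with $P_mk_{\mathbf x_j'}$. By (8), the operator norm of $A_N-\tilde A$ is at most $L^{-d}+C/N\le CL^{-d}$. The identity $\tilde A^{-1}-A_N^{-1}=\tilde A^{-1}(A_N-\tilde A)A_N^{-1}$ and (3) then give
$$\|\tilde A^{-1}k_{\mathbf x}-A_N^{-1}k_{\mathbf x}\|_{\mathcal H}\le CL^{-d}\sigma_N(\mathbf x),\qquad\|\tilde A^{-1}k_{\mathbf x}\|_{\mathcal H}\le C\sigma_N(\mathbf x).$$
Since $\|f_m\|_{\mathcal H}\le C_fL^{d/2}$, replacing $A_N$ by $\tilde A$ costs at most $C_f\sigma_N(\mathbf x)$.

The operator $\tilde A$ commutes with $P_m$, so $P_m\tilde A^{-1}k_{\mathbf x}$ is a multiple of a vector in $\Psi_{m,n}$. Lemma C.1 yields
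$$|\langle f_m,\tilde A^{-1}k_{\mathbf x}\rangle|\le C_f\sqrt{n\log m}\;\sigma_N(\mathbf x).$$
The claim follows from $n\le C\kappa_N^CL^{d-1}$ and $\log m\le C\kappa_N$.

(ii) Condition on $f$ and the seed. The self-normalized inequality in Hilbert space [5, 7] states that, with probability at least $1-\delta$, for all $N$,
$$\|\zeta_N\|_N^2=\Big\|A_N^{-1/2}\,\varsigma^{-2}\sum_{i\le N}\epsilon_ik_{\mathbf x_i}\Big\|_{\mathcal H}^2\le\log\det A_N+2\log(1/\delta). \tag{10}$$
Now apply (1) and (3).

(iii) Given the inputs, $A_N^{1/2}\zeta_N$ is a centered Gaussian vector with covariance $I-A_N^{-1}\preceq I$. By Gaussian concentration,
$$\|\zeta_N\|_N\le\sqrt{\operatorname{tr}(I-A_N^{-1})}+\sqrt{2\log(N^2/\delta)}$$
except with probability $\delta/N^2$. Take a union bound over $N\ge16$, and apply (1) and (3). ∎

## D Proof of Theorem 3.3

### D.1 The Upper Bound

In both settings, Theorem 3.2 gives almost surely
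$$\|f-\nu_N\|_\infty=\mathcal O(\bar\sigma_N\kappa_N^CL^{a^*}).$$
For $f\in\mathcal H$, we use (3) and (4) in place of part (i). In setting (A), the term $\log N$ in part (iii) is absorbed because $d\ge2$. For each $\varepsilon\in(0,1)$ we have $\bar\sigma_N\kappa_N^C=\mathcal O(\bar\sigma_N^{1-\varepsilon}L^\varepsilon)$. Letting $\varepsilon\to0$ proves (2).

We record a consequence for later use. By (3), $\kappa_N\le CL$. So (1), (4), (8) and (10) show that, for every adaptive stream, almost surely
$$\|S_Nf\|_{\mathcal H}+\|\nu_N\|_{\mathcal H}=\mathcal O(L^C). \tag{11}$$
From now on, constants may also depend on $a$. Lemma A.1, with $T$ a large power of $L$, gives almost surely for all large $N$
$$\|\nabla F\|_\infty\le C(\log L)^2\big(\|F\|_\infty+L^{-a-1}\big)\qquad\text{for }F\in\{f-S_Nf,\ f-\nu_N\}. \tag{12}$$
To bound the error from below, it is therefore enough to make its gradient large.

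### D.2 Common Structure of the Two Constructions

Let $h(\mathbf x)=x_d\,\phi_0(\mathbf x)$. This is one of the basis functions, and $\langle g,h\rangle=\partial_dg(0)$ for $g\in\mathcal H$. Fix a cube $Q=[-r_0,r_0]^d\subset\mathbb X$ on which $\frac12\le\partial_dh\le1$. For a large integer $m$, put
$$n=m^{d-1},\qquad R=\lceil m\log^2m\rceil,\qquad B=\lceil R^{2a}(\log R)^{2d+1}\rceil .$$
The *sites* $\mathbf s_1,\dots,\mathbf s_n$ form the equispaced grid in $[-r_0,r_0]^{d-1}$ with $m$ points per axis. For $d=1$ there is a single site.

**Lemma D.1.** *Let $m$ be large, $\boldsymbol\tau\in[-r_0,r_0]^n$ and $|c_j|\le2^{-R/2}$. Then there is a polynomial $q$ in $x_1,\dots,x_{d-1}$ such that $\chi=q\phi_0$ satisfies $\chi(\mathbf s_j,\tau_j)=c_j$ for all $j$ and $\|\chi\|_{\mathcal H}\le2^{-R/4}$.*

*Proof.* Use tensor Lagrange interpolation. Each Lagrange polynomial has degree below $m$ in each variable, and its coefficients have absolute sum at most $m^{Cm}$. For the monomials that occur, $\|\mathbf x^\alpha\phi_0\|_{\mathcal H}=\sqrt{\alpha!}\le m^{Cm}$. Hence $\|\chi\|_{\mathcal H}\le m^{Cm}2^{-R/2}$, and $m^{Cm}=2^{o(R)}$. ∎

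The stream is built in stages with deterministic parameters $m_1<m_2<\dots$, where $m_1$ is large. A stage with parameter $m$ first appends the first $B$ terms of the grid sequence. It then appends a *main block*, specified below, whose length is deterministic and between $4^R$ and $2n16^R$.

We choose each $m$ so large that all earlier stages together contain at most $\log m$ inputs. Then at most $2B$ inputs precede the main block. At the end of the stage, $L$ is comparable to $R=m^{1+o(1)}$. The stream is dense because it contains every grid.

We check that $\bar\sigma_N=\mathcal O(L^{-a})$.

- During a main block, Lemma A.2 gives $\bar\sigma_N\le CR^{-a}\le CL^{-a}$.
- Suppose $N=N'+i$, where $N'$ is the end of a stage and $i\le N'$ grid terms have been appended. The bound follows from $\bar\sigma_N\le\bar\sigma_{N'}$ and $N\le2N'$.
- If instead $i>N'$, it follows from Lemma A.2 and $N\le2i$.

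It remains to choose the main blocks so that, at the end of a stage,
$$\|f-\nu_N\|_\infty\ge m^{a^*-a-o(1)} \tag{13}$$
with probability tending to one. Events whose probabilities tend to one occur infinitely often almost surely, so (13) gives equality in (2).

### D.3 The Main Block in Setting (A)

Put
$$\Lambda=\frac{\sqrt{n/B}}{\log m}=m^{(d-1)/2-a+o(1)},\qquad\eta=4^{-R}.$$
For $\boldsymbol\tau\in[-r_0,r_0]^n$ write $\mathbf z_j=(\mathbf s_j,\tau_j)$. Let $\mathcal T$ be the set of $\boldsymbol\tau$ for which some $g\in\mathcal H$ satisfies
$$\|g\|_{\mathcal H}^2\le n,\qquad g(\mathbf z_j)=0\ \ \forall j,\qquad\partial_dg\ge11\Lambda\ \text{ on }Q. \tag{14}$$
The set $\mathcal T$ is deterministic. It is closed by weak compactness of balls in $\mathcal H$.

We use two standard inequalities [17] for a centered Gaussian vector $Y$ and a closed symmetric convex set $V$. Anderson's inequality gives $P(Y\in V+v)\le P(Y\in V)$ for every $v$. The Cameron–Martin formula gives $P(Y\in V+g)\ge e^{-\|g\|^2/2}P(Y\in V)$ for every $g$ in the RKHS of $Y$.

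*Step 1: the set $\mathcal T$ is small.* Define
$$\pi(\boldsymbol\tau)=P\Big(\max_j|f(\mathbf z_j)|\le\eta,\ \sup_Q|\partial_df|\le\Lambda/4\Big).$$
For $\boldsymbol\tau\in\mathcal T$, shifting by the function $g$ of (14) gives
$$e^{-n/2}\pi(\boldsymbol\tau)\le P\Big(\max_j|f(\mathbf z_j)|\le\eta,\ \inf_Q\partial_df\ge10\Lambda\Big).$$
If $\partial_df\ge10\Lambda$ on $Q$, then the $\boldsymbol\tau$ with $\max_j|f(\mathbf z_j)|\le\eta$ have volume at most $(\eta/(5\Lambda))^n$. By Fubini's theorem,
$$\int_{\mathcal T}\pi(\boldsymbol\tau)\,d\boldsymbol\tau\le\Big(\frac{\sqrt e\,\eta}{5\Lambda}\Big)^n\le\Big(\frac\eta{3\Lambda}\Big)^n. \tag{15}$$

*Step 2: choice of the inputs.* Let $\mathcal P$ be the set of functions $\sum_{|\alpha|\le\lceil\log m\rceil}c_\alpha\phi_\alpha$ with $c_\alpha\in m^{-a-1}\mathbb Z$ and $|c_\alpha|\le\log m$. Then $\log|\mathcal P|\le C\log^{d+1}m$, and $\|p\|_{\mathcal H}^2\le C\log^{d+2}m$ for $p\in\mathcal P$. Both quantities are $o(n)$ because $d\ge2$.

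For $p\in\mathcal P$, define the random set
$$V_p=\Big\{\boldsymbol\tau:\ \max_j|(f-p-\Lambda h)(\mathbf z_j)|\le\eta\ \text{ and }\ \sup_Q|\partial_d(f-p)|\le\Lambda/4\Big\}.$$
Anderson's inequality in $\mathbb R^n\times C(Q)$ gives $P(\boldsymbol\tau\in V_p)\le\pi(\boldsymbol\tau)$. By (15) and Markov's inequality,
$$P\big(\operatorname{vol}(V_p\cap\mathcal T)\ge(\eta/\Lambda)^n\big)\le3^{-n}.$$
By a union bound and the Borel–Cantelli lemma, almost surely $\operatorname{vol}(V_p\cap\mathcal T)<(\eta/\Lambda)^n$ for all large $m$ and all $p\in\mathcal P$.

Rounding the coefficients of $f$ and using (8) gives, for all large $m$, some $p\in\mathcal P$ with
$$\|f-p\|_\Omega\le C_fm^{-a-1}=o(\Lambda).$$
On each segment $\{\mathbf s_j\}\times[-r_0,r_0]$, the function $p+\Lambda h-f$ then increases from below $-\eta$ to above $\eta$, with slope at most $2\Lambda$. So $V_p$ is a box of volume at least $(\eta/\Lambda)^n$, and $V_p\setminus\mathcal T$ has nonempty interior.

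Let $\boldsymbol\tau$ be the first rational point of $V_p\setminus\mathcal T$ in a fixed enumeration. In the finitely many stages where this construction fails, take $\boldsymbol\tau=0$. The main block consists of $4^R$ copies of each $\mathbf z_j$. It is a measurable function of $f$ alone.

*Step 3: the error is large.* Let $F_0=p+\Lambda h$. The at most $2B$ earlier inputs satisfy $|F_0-f|\le2\Lambda$, and those of the main block satisfy $|F_0-f|\le\eta$. By (6),
$$\|F_0-S_Nf\|_N^2\le C\big(\log^{d+2}m+B\Lambda^2+n4^{-R}\big)=o(n).$$
In particular, $|(F_0-S_Nf)(\mathbf z_j)|\le\varsigma\sqrt n\,2^{-R}\le2^{-R/2}$. Let $\chi$ interpolate these values as in Lemma D.1, and put
$$g=99\,(F_0-S_Nf-\chi).$$
Then $g(\mathbf z_j)=0$ for all $j$, and $\|g\|_{\mathcal H}^2=o(n)$.

Suppose that $\|\nabla(f-S_Nf)\|_\infty\le\Lambda/8$. Then, on $Q$,
$$\partial_dg\ge99\Big(\frac\Lambda2-\frac\Lambda4-\frac\Lambda8-o(\Lambda)\Big)\ge11\Lambda .$$
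So $g$ satisfies (14), which contradicts $\boldsymbol\tau\notin\mathcal T$. Hence the gradient exceeds $\Lambda/8$ somewhere, and (12) gives
$$\|f-S_Nf\|_\infty\ge c\Lambda/\log^2m .$$

Finally, condition on $f$ and take a point where this supremum is attained. At that point $\zeta_N$ is centered, with variance at most $\bar\sigma_N^2\le CR^{-2a}=o(\Lambda^2/\log^4m)$. Chebyshev's inequality proves (13). ∎

### D.4 The Main Block in Setting (B)

*Step 1: choice of the inputs.* Put $\omega=\sqrt{B/(nR)}$. The sites are treated one after another. At site $j$ there are rounds $l=R,\dots,2R$, and round $l$ takes $4^l$ samples at one point $(\mathbf s_j,\tau_{j,l})$.

Let $Z_{j,l}$ be the sum of the noise variables of this round, divided by $\varsigma2^l$. These variables are independent standard normal. Define
$$\tau_{j,l}=-\omega\sum_{i=R}^{l-1}2^{-i}\operatorname{sgn}Z_{j,i}\quad(R\le l<2R),\qquad\tau_j^*=-\omega\sum_{i=R}^{2R-1}2^{-i}\operatorname{sgn}Z_{j,i}.$$
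For $l<2R$, this means that
$$\tau_{j,l}=\tau_j^*+\omega2^{-l}v_{j,l},\qquad v_{j,l}=\sum_{i=l}^{2R-1}2^{l-i}\operatorname{sgn}Z_{j,i}. \tag{16}$$
For the last round, put $v_{j,2R}=-\sum_{l=R}^{2R-1}2^{l-2R}v_{j,l}$ and define $\tau_{j,2R}$ by the first equation in (16).

Each input depends only on earlier noise, so the stream is adaptive. We have $|v_{j,l}|\le2$ and $|\tau_{j,l}|,|\tau_j^*|\le4\omega2^{-R}\le2^{-R/2}$. In particular, all inputs of the block lie in $Q$.

For an input $\mathbf x_i$ of the block at site $j$, let $t_i$ be its last coordinate minus $\tau_j^*$. The last round was chosen so that $\sum_l2^lv_{j,l}=0$. Therefore
$$\sum_{i\text{ at site }j}t_i=0\quad\forall j,\qquad\sum_{i\text{ in block}}t_i^2=\omega^2\sum_{j,l}v_{j,l}^2\le8B. \tag{17}$$

*Step 2: a test function.* Let $\chi=q\phi_0$ interpolate $h$ at the points $(\mathbf s_j,\tau_j^*)$ as in Lemma D.1. Then $q(\mathbf s_j)=\tau_j^*$, so $g=h-\chi$ satisfies $g(\mathbf x_i)=t_i\phi_0(\mathbf x_i)$ on the block.

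Write $F=f-\nu_N$ and $\mathcal E=\|F\|_\infty+\|\nabla F\|_\infty$. Equation (5) becomes
$$\sum_{i\le N}g(\mathbf x_i)\epsilon_i=\varsigma^2\langle\nu_N,g\rangle-\sum_{i\le N}g(\mathbf x_i)F(\mathbf x_i). \tag{18}$$

*Step 3: the right side of (18).* By (11),
$$|\langle\nu_N,g\rangle|\le|\partial_d\nu_N(0)|+2^{-R/4}\|\nu_N\|_{\mathcal H}\le C_f+\mathcal E+o(1).$$
The inputs before the block contribute at most $CB\mathcal E$ to the sum. On the block, the first identity in (17) allows us to subtract $(\phi_0F)(\mathbf s_j,\tau_j^*)$ at each site. Hence
$$\Big|\sum_{i\text{ in block}}t_i\,(\phi_0F)(\mathbf x_i)\Big|\le C\mathcal E\sum_{i\text{ in block}}t_i^2\le CB\mathcal E .$$
The right side of (18) is thus at most $CB\mathcal E+C_f+o(1)$.

*Step 4: the left side of (18).* Over the inputs before the block, $\sum h(\mathbf x_i)\epsilon_i$ is a martingale sum with variance at most $2B\varsigma^2$. Also $\|\chi\|_\infty\le2^{-R/4}$. These inputs therefore contribute $\mathcal O_P(\sqrt B)$. The block contributes
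$$\varsigma\omega\sum_{j,l}\phi_0(\mathbf s_j,\tau_{j,l})\,v_{j,l}Z_{j,l}=\varsigma\omega\sum_{j,l}\phi_0(\mathbf s_j,0)\,v_{j,l}Z_{j,l}+o_P(1).$$
For $l<2R$,
$$v_{j,l}Z_{j,l}=|Z_{j,l}|+Z_{j,l}\sum_{i=l+1}^{2R-1}2^{l-i}\operatorname{sgn}Z_{j,i}.$$
The second terms are centered and pairwise uncorrelated, with variance at most one. The terms $v_{j,2R}Z_{j,2R}$ are centered and independent over $j$, with variance at most four. The weights $\phi_0(\mathbf s_j,0)$ are deterministic and lie in $[c,1]$.

By Chebyshev's inequality, the block therefore contributes at least $c\,\omega nR=c\sqrt{BnR}$ with probability tending to one.

Since $nR\to\infty$, Steps 3 and 4 give
$$\mathcal E\ge c\sqrt{nR/B}=m^{d/2-a+o(1)}$$
with probability tending to one. Together with (12), this proves (13) and completes the proof of Theorem 3.3. ∎

## E Proof of Theorem 4.1

Constants may now also depend on the gains. With $F=f-\nu_N$, the closed loop satisfies
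$$\dot r=F(\mathbf x)-k_cr,\qquad\dot e_1=r-\lambda e_1,\qquad\dot e_2=F(\mathbf x)-k_cr-\lambda e_2 .$$

(i) Let $\mathbf e(0)=0$. While the state stays in $\mathbb X$, the first equation gives $|r|\le\|F\|_\infty/k_c$. The second then gives $|e_1|\le\|F\|_\infty/(\lambda k_c)$. Since $e_2=r-\lambda e_1$,
$$E_N\le(2+1/\lambda)\,\|F\|_\infty/k_c,$$
and (2) proves the claim.

(ii) Take the stream of Theorem 3.3. Almost surely $\|F\|_\infty\to\infty$ along a subsequence. For large $N$ in this subsequence, (12) provides a square in $\mathbb X$ of side $\ell=c(\log\log N)^{-2}$ on which $F$ has constant sign and $|F|\ge\|F\|_\infty/2$.

Start the system at the center $\mathbf x^*$ of this square, with the reference $x_{\rm ref}(t)=x_1^*+x_2^*t$. Up to the time $t^*=\ell/\|F\|_\infty=o(\ell)$, the reference state stays within $\ell/4$ of $\mathbf x^*$.

Suppose that $|\mathbf e|<\ell/4$ on $[0,t^*]$. Then the state stays in the square, so $\dot e_2$ has constant sign and $|\dot e_2|\ge\|F\|_\infty/3$. This gives $|e_2(t^*)|\ge\ell/3$, a contradiction. Hence $|\mathbf e|$ reaches $\ell/4$ while the state is still in the square, and $E_N\ge\ell/4$. ∎
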